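\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Val}{\mathsf{Val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ser}{\mathsf{S}}
\newcommand{\num}{\mathsf{num}}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\opt}{opt}

\title{Discounting the Past at Two Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dohmen and Trivedi showed that stochastic games whose payoff is the discounted sum or the long-run average of a past-discounted weight sequence reduce to ordinary discounted and mean-payoff games.
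Their reductions assume that the past fades at a single rate.
We show that no second rate can be admitted.
Fix any two distinct rational past-discount factors in $[0,1)$, and let each state use one of them.
Then the value problem on turn-based stochastic arenas is undecidable, and in fact $\Pi^0_1$-complete.
This holds for the mean payoff, and for the discounted payoff with any fixed rational future-discount factor in $(0,1)$.
For the discounted payoff we also treat Markov decision processes.
Comparing the values of two states is undecidable for every such pair of factors, and comparing a value with a rational threshold is undecidable for a dense set of pairs that includes $\{1/2,2/3\}$.
Although a past-discounted sum is only ever contracted, the proofs show that adding random weights to it gives exact access to arbitrarily deep digits of a real number.
\end{abstract}

\section{Introduction}

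How quickly a record fades depends on circumstances.
A reputation decays slowly in quiet times and quickly in turbulent ones, and an amnesty erases it at once.
When the \emph{future} is discounted, such variation is harmless: Shapley's original model~\cite{Shapley} already lets the stopping probability depend on the state.
We ask whether the same is true when the \emph{past} is discounted.

In a stochastic game, players Min and Max move a token through a finite arena and so produce states $s_0,s_1,\ldots$ and weights $w_0,w_1,\ldots$.
Dohmen and Trivedi~\cite{DT} evaluate stage $n$ by the past-discounted sum $P^n_\gamma=\sum_{k\le n}\gamma^{n-k}w_k$.
They show that the $\lambda$-discounted sum and the mean of these evaluations are, on every play, fixed multiples of the ordinary discounted payoff $D_\lambda$ and mean payoff $M$:
\[
D_\lambda P_\gamma=\frac{D_\lambda}{1-\gamma\lambda},\qquad MP_\gamma=\frac{M}{1-\gamma}.
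\]
On turn-based arenas the resulting games therefore have positional optimal strategies and are no harder than the classical ones.

\paragraph{Discounting the Past at Two Rates.}
Let each state $s$ carry its own factor $g(s)\in[0,1)$, and put
\[
P_g^{-1}=0,\qquad P^n_g=g(s_n)\,P^{n-1}_g+w_n .
\]
Varying factors are already allowed in the finite-word model of Alur et al.~\cite{Alur}, where past-discounting originates.
The two payoffs become
\begin{align}
D_\lambda P_g&=\sum_{n\ge0}\lambda^nP^n_g, \tag{Discounted Past-Discounted Payoff}\\
MP_g&=\liminf_{n\to\infty}\frac1{n+1}\sum_{k=0}^nP^k_g. \tag{Mean Past-Discounted Payoff}
\end{align}
The model looks tame.
The players have perfect information.
The history matters only through the state and one real number, which is contracted at every step, is never tested, and enters the payoff linearly.
Nevertheless, a second factor suffices for universal computation.
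Two examples show the mechanism.

\paragraph{A Second Rate Creates a Corner (Example).}
Let $\lambda=1/2$ and let the current sum be $x$.
Max chooses between two absorbing states of weight $0$, with factors $1/2$ and $0$.
The first yields the sums $x/2,x/4,\ldots$, with discounted total $2x/3$, and the second yields $0$.
So Max keeps a good record and erases a bad one, and the choice is worth $\frac23\max(x,0)$.
Such corners can be combined into piecewise affine functions.

\paragraph{Noise Turns Contraction into Expansion (Example).}
Let $f(x)=\mathrm{dist}(x,\mathbb Z)-\frac14$.
Take one step with factor $2/3$ and a weight drawn uniformly from $\{0,\frac13,\frac23\}$, and then evaluate $f$.
The expected result is
\[
\frac13\sum_{j=0}^{2}f\Big(\frac{2x+j}{3}\Big)=\frac19\,f(2x).
\]
After $n$ such steps it is $9^{-n}f(2^nx)$.
The sum has been contracted $n$ times, yet the expectation depends only on the binary digits of $x$ beyond the $n$th.

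\medskip\noindent
\textbf{Contributions.}
Fix two distinct rational factors in $[0,1)$ and a rational $\lambda\in(0,1)$.
\begin{description}
\item[Two-Player Games.]
On turn-based stochastic arenas, the value problems for $D_\lambda P_g$ and $MP_g$ are $\Pi^0_1$-complete (Theorem~\ref{thm:main}).
The two factors may be arbitrarily close, and they may be as simple as $0$ and $1/2$.
A finite set of rational factors thus gives a decidable problem exactly when it has one element, which is the case solved in~\cite{DT}.
\item[One-Player Games.]
For $D_\lambda P_g$ on Markov decision processes, comparing the values of two states is $\Pi_1^0$-complete (Theorem~\ref{thm:compare}).
For a dense set of pairs of factors, including $\{1/2,2/3\}$, the value problem itself is $\Pi^0_1$-complete when Min is the only player (Theorem~\ref{thm:mdp}).
\end{description}

\section{Preliminaries}

Let $\Gamma\subset[0,1)$ be a finite set of rationals.
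A \emph{turn-based stochastic arena over $\Gamma$} has a finite set $S$ of states, each owned by Min or Max and equipped with a finite nonempty set of actions.
Playing action $a$ at state $s$ draws the next state from a rational distribution $p(\cdot\mid s,a)$.
There are also a weight function $w:S\to\mathbb Q$ and a factor function $g:S\to\Gamma$, and we put $w_n=w(s_n)$.
In~\cite{DT} weights may depend on actions and moves may be concurrent, so our lower bounds apply to that setting as well.
An arena is \emph{one-player}, or a Markov decision process, if only one of the players ever has a choice.

Strategies may be mixed and history dependent.
A game with payoff $f$ is \emph{determined} if, from every state $s$, the sup-inf and the inf-sup of the expectation of $f$ agree.
Their common value is $\Val(f,s)$.
The \emph{value problem} asks, given an arena, a state $s$ and a rational $t$, whether $\Val(f,s)\ge t$.
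We write $[\,\cdot\,]$ for the indicator of a condition.

\begin{theorem}[One Rate]\label{thm:known}
Turn-based stochastic games with payoff $D_\lambda$ or $M$ are positionally determined~\cite{Shapley,LL}, so for rational data their values are computable rationals.
If $g\equiv\gamma$, then $\Val(D_\lambda P_g,s)=\Val(D_\lambda,s)/(1-\gamma\lambda)$ and $\Val(MP_g,s)=\Val(M,s)/(1-\gamma)$ \cite[Theorems 7 and 8]{DT}.
\end{theorem}

We use the halting problem in the following form.

\begin{definition}
A \emph{rule} is a map $\phi:\{0,\ldots,m^2-1\}\to\{0,\ldots,m-1\}$ with $\phi(0)=0$, where $m\ge4$ is a power of two.
For an integer $K\ge2$, its \emph{$K$-trace} is the sequence $(d_n)_{n\ge1}$ in $\{0,\ldots,m^2-1\}$ given by
\begin{equation}\label{eq:trace}
d_n=[n=1]+\phi(d_{n/K})+m\,\phi(d_{n/(K+1)}),
\end{equation}
where terms with a non-integer index are omitted.
The rule \emph{halts} if $\phi(d_n)=m-1$ for some $n$.
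\end{definition}

\begin{lemma}\label{lem:rule}
Whether a rule halts does not depend on $K$, and non-halting of rules is $\Pi^0_1$-hard.
\end{lemma}
\begin{proof}
By induction, $d_n=0$ unless $n=K^i(K+1)^j$.
Write $a*a'=\phi(a+ma')$ and $c(i,j)=\phi(d_{K^i(K+1)^j})$, with $c(i,j)=0$ if an index is negative.
Since $K$ and $K+1$ are coprime, $c(0,0)=1*0$, and $c(i,j)=c(i-1,j)*c(i,j-1)$ for all other $i,j\ge0$.
This array does not depend on $K$.
It is the run, with time $i+j$, of a two-neighbor cellular automaton started from a single cell.

The rest is the standard simulation.
A Turing machine on the empty tape is a three-neighbor cellular automaton $f$ over an alphabet $\Sigma\ni0$ with $f(0,0,0)=0$.
It starts from one nonzero cell and produces a special symbol exactly if the machine halts.
Take as letters $\Sigma\sqcup\Sigma^2$, with $(0,0)$ identified with $0$, and a fresh letter $1$.
For $a,a',a''\in\Sigma$ put $a*a'=(a,a')$ and $(a,a')*(a',a'')=f(a,a',a'')$.
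Let $1*0$ be the initial cell and let all other products be $0$.
Two steps of $*$ simulate one step of $f$.
Finally, pad and number the alphabet so that the special symbol is $m-1$.
\end{proof}

\section{Past-Discounted Games with Two Rates}

The window construction of~\cite{DT} gives the upper bound in all our theorems.

\begin{proposition}\label{prop:upper}
Over any finite $\Gamma$, turn-based stochastic games with payoff $MP_g$, or $D_\lambda P_g$ for rational $\lambda\in(0,1)$, are determined, and their values can be computed to any precision.
Hence the value problem, and the problem whether $\Val(f,s)\ge\Val(f,s')$, belong to $\Pi^0_1$.
\end{proposition}
\begin{proof}
Delete from $P^n_g$ the contributions of the weights $w_k$ with $k<n-\ell$.
With $\gamma=\max\Gamma$, this changes $P_g^n$ by at most $\gamma^{\ell+1}\max|w|/(1-\gamma)$.
What remains is an ordinary weight function on the arena that records the last $\ell+1$ states.
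Both payoffs are thus uniform limits, at a known rate, of payoffs covered by Theorem~\ref{thm:known}.
\end{proof}

From now on $\Gamma=\{\gamma,\gamma'\}$, where $\gamma\ne\gamma'$ and $\gamma>0$.
Fix an integer $R\ge4$ with $R\ge1/(1-\max\Gamma)$, and let $I=[-R,R]$.
Every map $x\mapsto\delta x+z$ with $0\le\delta\le\max\Gamma$ and $|z|\le1$ sends $I$ into itself.

\subsection{Systems of Equations}

We will describe games by equations for unknown functions $V_1,V_2,\ldots$ on $I$.

\begin{definition}
A \emph{call} is a term $V_j(\delta x+z)$, where the \emph{shift} $z\in[-1,1]$ is rational and $\delta$ is given as a product of one or more elements of $\Gamma$.
The number of these elements is the \emph{depth} of the call.

An \emph{expression} is built from $1$, $x$ and calls by rational linear combinations and binary maxima.
Its \emph{gain} is $0$ for $1$ and $x$, and $1$ for a call.
If $E_i$ has gain $\mu_i$, then $\sum c_iE_i$ has gain $\sum|c_i|\mu_i$ and $\max(E_1,E_2)$ has gain $\mu_1+\mu_2$.
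A \emph{system} is a finite list of equations $V_i(x)=E_i$, one per unknown, and its gain is the largest gain of an $E_i$.

A \emph{positive form} is a rational affine function of $x$ plus a nonnegative rational combination of calls.
Its \emph{mass} is the sum of the coefficients of the calls.
In a \emph{Bellman system}, each right-hand side is a maximum of positive forms or a minimum of positive forms.
The mass of the system is the largest mass of these forms.
It is \emph{maximizing} if only maxima occur, and \emph{minimizing} if only minima occur.
\end{definition}

A system of gain less than $1$, or a Bellman system of mass less than $1$, is a contraction in the supremum norm.
It therefore has a unique continuous solution on $I$, which we also denote by $(V_i)$.
If $(V_i)$ solves a maximizing system, then $(-V_i)$ solves a minimizing system of the same mass and depth, obtained by negating the affine parts.

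On a bounded interval, a continuous piecewise affine function of $y$ with rational data is an affine function plus a linear combination of terms $\max(0,y-y_0)$.
We may therefore use such functions in expressions, as well as minima and absolute values.

\begin{lemma}\label{lem:split}
From a system of gain $\mu<1$ one can compute a maximizing Bellman system of mass at most $\mu$, with no deeper calls, whose unknowns $V_i^+,V_i^-$ satisfy $V_i=V^+_i-V^-_i$.
\end{lemma}
\begin{proof}
Substitute $V_j^+-V_j^-$ for each $V_j$.
We claim that an expression $E$ then equals $E^+-E^-$, where each of $E^\pm$ is a maximum of positive forms with mass at most the gain of $E$.
This is clear for $1$, $x$ and calls.
It is preserved by linear combinations, since negation swaps $E^+$ and $E^-$, and a sum of maxima is a maximum of sums.
For maxima, use
\[
\max(E_1,E_2)=\max(E_1^++E_2^-,\;E_1^-+E_2^+)-(E_1^-+E_2^-).
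\]
Now take the equations $V_i^\pm=E_i^\pm$.
The differences $V_i^+-V_i^-$ solve the original system, whose solution is unique.
\end{proof}

\subsection{From Systems to Arenas}

The next construction is where $\gamma\ne\gamma'$ is needed.
The factor of the next state will be chosen by a nearly fair coin.
A small bias of that coin acts as a reward proportional to the current sum.

\begin{proposition}\label{prop:arena}
Let $\lambda\in(0,1]$ be rational and let $\nu=\lambda/4$.
Given a Bellman system with calls of depth at most $k$ and mass at most $\nu^k$, one can compute arenas $G$ and $G'$ over $\Gamma$ with the following properties.
\begin{enumerate}
\item If $\lambda<1$, there are a computable rational $\kappa'>0$ and, for each unknown $V_i$, a state of $G$ whose value for $D_\lambda P_g$ is $\kappa'V_i(0)$.
If the system is maximizing (minimizing), then only Max (Min) has choices in $G$.
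\item Take the payoff $D_\lambda P_g$ if $\lambda<1$, and $MP_g$ if $\lambda=1$.
A designated state of $G'$ has value $0$ if $V_1\equiv0$, and negative value if $V_1<0$ throughout $I$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Normal form.}
Replace each call $V_j(\delta_l\cdots\delta_1x+z)$ with $\delta_i\in\Gamma$ and $l\ge2$ by $\nu^{1-l}W_1(\delta_1x)$, using new unknowns with
\[
W_i(x)=\nu W_{i+1}(\delta_{i+1}x)\quad(1\le i<l-1),\qquad W_{l-1}(x)=\nu V_j(\delta_lx+z).
\]
This preserves the solution.
All calls now have depth $1$ and all masses are at most $\nu$.
Add the equation $V_0(x)=\nu V_0(\gamma x)$, whose solution is $0$, and use calls to $V_0(\gamma x)$ to raise every mass to $\nu$.
The system now reads $V_i=\opt_aL_{ia}$, where $\opt$ is $\max$ or $\min$ and
\[
L_{ia}(x)=\alpha_{ia}x+\beta_{ia}+\nu\sum_{(j,\delta,z)}p_{ia}(j,\delta,z)\,V_j(\delta x+z)
\]
for probability distributions $p_{ia}$.

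\emph{The arenas.}
The states of $G$ are the triples $(i,\delta,z)$, where $V_i$ is an unknown, $\delta\in\Gamma$, and $z$ is $-1$, $0$, $1$ or a shift occurring in the system.
Such a state has factor $\delta$ and weight $z$.
It belongs to Max or Min according to the equation for $V_i$, and its actions are the indices $a$.
Call it \emph{idle} if $i=0$.

Let $\bar g=(\gamma+\gamma')/2$.
Choose a rational $\kappa>0$ with $|\kappa\alpha_{ia}|\le|\gamma-\gamma'|/4$ and $|\kappa\beta_{ia}|\le1/2$ for all $i,a$.
With probability $1/4$, action $a$ draws the successor $s'$ from $p_{ia}$.
With probability $3/4$ it draws an idle successor, in such a way that overall
\begin{equation}\label{eq:bias}
\E\,g(s')=\bar g+\kappa\alpha_{ia},\qquad \E\,w(s')=\kappa\beta_{ia}.
\end{equation}
To see that this is possible, draw the factor and the weight of the idle successor independently.
The first equation prescribes a total probability in $[\frac14,\frac34]$ for the factor $\gamma'$.
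The first branch contributes between $0$ and $\frac14$ to it, and the second can contribute anything in $[0,\frac34]$.
To the expected weight, the first branch contributes at most $\frac14$ in absolute value, and the second can contribute anything in $[-\frac34,\frac34]$.

The arena $G'$ is the same, except that from idle states the first branch leads to $(1,\gamma,0)$ instead of $(0,\gamma,0)$.

\emph{The payoffs.}
Fix any strategies and an initial state of weight $0$.
Let $i_n$ be the first component of $s_n$, let $a_n$ be the action played there, and let $\E_n$ denote expectation given the history up to and including $a_n$.
Put
\[
X_n=P_g^n\in I,\qquad U_n=V_{i_n}(X_n),\qquad \rho_n=\alpha_{i_na_n}X_n+\beta_{i_na_n},\qquad \Delta_n=\rho_n+\lambda\E_nU_{n+1}-U_n .
\]
These quantities are uniformly bounded, $X_0=0$, and \eqref{eq:bias} gives $\E_nX_{n+1}=\bar gX_n+\kappa\rho_n$.
For $\lambda<1$, summing this identity and then telescoping gives
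\begin{equation}\label{eq:disc}
\E\,D_\lambda P_g=\kappa'\sum_{n\ge0}\lambda^n\E\rho_n=\kappa'\Big(U_0+\sum_{n\ge0}\lambda^n\E\Delta_n\Big),\qquad \kappa'=\frac{\lambda\kappa}{1-\lambda\bar g}.
\end{equation}
For $\lambda=1$, the variables $X_{n+1}-\bar gX_n-\kappa(\Delta_n+U_n-U_{n+1})$ are bounded martingale differences, so their averages tend to $0$ almost surely.
Hence
\begin{equation}\label{eq:mean}
MP_g=\frac{\kappa}{1-\bar g}\,\liminf_{n\to\infty}\frac1{n+1}\sum_{j=0}^n\Delta_j\qquad\text{almost surely.}
\end{equation}

Since $V_0=0$, we have $\Delta_n=L_{i_na_n}(X_n)-V_{i_n}(X_n)$, except at idle states of $G'$, where $\Delta_n=\nu V_1(\gamma X_n)$.
Apart from this exception, $\Delta_n\le0$ at states of Max and $\Delta_n\ge0$ at states of Min.
Equality holds if the owner plays \emph{greedily}, choosing an action that attains $\opt_aL_{i_na}(X_n)$.

In $G$, a greedy Max therefore ensures $\Delta_n\ge0$ for all $n$, and a greedy Min ensures $\Delta_n\le0$ for all $n$.
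By \eqref{eq:disc}, the state $(i,\gamma,0)$ has value $\kappa'V_i(0)$.

In $G'$, start at $(0,\gamma,0)$, so that $U_0=0$.
If $V_1\equiv0$, the same argument and \eqref{eq:disc} or \eqref{eq:mean} give the value $0$.
If $V_1<0$ on $I$, then $V_1\le-\varepsilon$ for some $\varepsilon>0$, and a greedy Min ensures $\Delta_n\le-\nu\varepsilon\,[s_n\text{ is idle}]$.
Each step leads to an idle state with conditional probability at least $3/4$, so the value is negative.
\end{proof}

\section{Two-Player Games}

\begin{theorem}\label{thm:main}
Fix distinct rationals $\gamma,\gamma'\in[0,1)$ and a rational $\lambda\in(0,1)$.
On turn-based stochastic arenas over $\{\gamma,\gamma'\}$, the value problems for $D_\lambda P_g$ and for $MP_g$ are $\Pi^0_1$-complete.
\end{theorem}

The theorem rests on the following proposition, which is proved in the rest of this section.

\begin{proposition}\label{prop:universal}
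Given a rule, one can compute $k\ge1$ with the following property.
For every rational $\mu\in(0,1)$ one can compute a system of gain at most $\mu$, all of whose calls have factor $\gamma^k$, such that $V_1\equiv0$ if the rule does not halt, and $V_1<0$ throughout $I$ if it halts.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the mean payoff, set $\lambda=1$.
Apply Proposition~\ref{prop:universal} with $\mu=(\lambda/4)^k$, and then Lemma~\ref{lem:split}.
Take the resulting maximizing system together with a minimizing copy for the negated unknowns.
Add a new first unknown with right-hand side
\[
\tfrac\mu2\,V_1^+(\gamma x)+\tfrac\mu2\,(-V_1^-)(\gamma x),
\]
whose solution is $\frac\mu2V_1(\gamma x)$.
Part~2 of Proposition~\ref{prop:arena} yields a state whose value is at least $0$ exactly if the rule does not halt.
Lemma~\ref{lem:rule} and Proposition~\ref{prop:upper} complete the proof.
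\end{proof}

Together with Theorem~\ref{thm:known}, this gives a dichotomy.

\begin{corollary}
Let $\Gamma\subset[0,1)$ be a finite nonempty set of rationals and let $\lambda\in(0,1)$ be rational.
For each of $D_\lambda P_g$ and $MP_g$, the value problem on turn-based stochastic arenas over $\Gamma$ is decidable if and only if $|\Gamma|=1$.
\end{corollary}

\subsection{Reading Digits}\label{sec:digits}

Let $\delta=b/q>0$, in lowest terms, be a product of elements of $\Gamma$.
The expression
\[
\A V(x)=\frac1q\sum_{j=0}^{q-1}V\Big(\delta x+\frac jq\Big)
\]
has gain $1$.
The \emph{grid} is the set of integer multiples of $1/(q-1)$.
The next lemma is a form of Raabe's multiplication formula for the second Bernoulli polynomial~\cite[\S24.4]{DLMF}.

\begin{lemma}\label{lem:raabe}
Let $f$ be continuous and $1$-periodic with mean $0$, and let $f''$ equal one and the same constant off the grid.
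For all real $\theta$ and all $n\ge0$,
\[
\A^n\big[f(\,\cdot+\theta)\big](x)=q^{-2n}f(b^nx+q^n\theta).
\]
\end{lemma}
\begin{proof}
The function $\tilde f(y)=\frac1q\sum_{j=0}^{q-1}f((y+j)/q)$ is continuous and $1$-periodic with mean $0$.
Modulo $1$, the points $(y+j)/q$ are the preimages of $y$ under multiplication by $q$, and the grid points are the fixed points of that map.
So a preimage lies on the grid only if $y$ does, and then exactly one does, namely $y$ itself.
Consequently the jumps of $\tilde f'$ are $q^{-2}$ times those of $f'$.
Also $\tilde f''=q^{-2}f''$ off the grid.
Thus $\tilde f-q^{-2}f$ is affine, periodic and of mean $0$, and so it vanishes.

Let $f_n(x)=f(b^nx+q^n\theta)$.
As $b^nj$ runs through all residues modulo $q$,
\[
\A f_n(x)=\frac1q\sum_{j=0}^{q-1}f\Big(\frac{b^{n+1}x+q^{n+1}\theta+b^nj}{q}\Big)=q^{-2}f_{n+1}(x).\qedhere
\]
\end{proof}

If $b>1$, the lemma exposes the digits of $x$ in base $b$.
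If $b=1$ it does not, but it still exposes the digits of $\theta$ in base $q$.
Accordingly, let
\[
B=b\ \text{ if }b>1,\qquad B=q\ \text{ if }b=1 .
\]
We use digits $0,\ldots,d^*$ with spacing $\sigma=5R$, and we assume $B\ge\sigma(d^*+1)$.
A digit sequence $e=(e_n)_{n\ge1}$ is coded by
\[
\code e=\sigma\sum_{n\ge1}e_nB^{-n-1}\in[0,1].
\]
The \emph{zone} $Z_d$ and the \emph{core} $Z^\circ_d$ consist of the reals within distance $2R/B$ and $1/B$, respectively, of $\sigma d/B+\mathbb Z$.
Modulo $1$, the number $B^n\code e$ exceeds $\sigma e_n/B$ by at most $\sigma d^*/(B(B-1))\le1/B$.
Hence
\begin{equation}\label{eq:core}
B^n\code e\in Z^\circ_{e_n}\qquad(n\ge1).
\end{equation}

A \emph{wave} is a continuous $1$-periodic function that is rational on the grid and affine between consecutive grid points.
We write $\bar f$ for its mean and $\hat f=f-\bar f$.
We need the following waves:
\begin{itemize}
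\item for $\psi:\{0,\ldots,d^*\}\to\mathbb Q$, a wave $f_\psi$ with values in $[\min\psi,\max\psi]$ that equals $\psi(d)$ on $Z_d$;
\item a wave $f_\bot$ with values in $[0,1]$ that is $0$ on all cores and $1$ outside the zones.
\end{itemize}
They exist because the sets to be separated are at least $4/B$ apart, while the mesh of the grid is $1/(q-1)\le2/B$.
It suffices to give the value prescribed on a set to every grid point at distance less than one mesh from that set.
For $0<c<1$, and $\psi$ as above or $\psi=\bot$, define the continuous $1$-periodic function
\[
\Ser_{\psi,c}(y)=\sum_{n\ge1}c^nf_\psi(B^ny).
\]

To prove Proposition~\ref{prop:universal}, take $d^*=m^2-1$ and $\delta=\gamma^k$, with $k$ so large that $B\ge\sigma(d^*+1)$.
Let $\chi(d)=[\phi(d)=m-1]$.
There are two cases.

\subsection{Numerator Greater Than One}

Here chance proposes a computation, in the digits of the current sum, and the system checks it.

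\begin{proof}[Proof of Proposition~\ref{prop:universal} for $b>1$]
For $f=f_\psi$ and rational $0<c<q^{-2}$, introduce an unknown with the equation
\begin{equation}\label{eq:Y}
Y=\hat f+cq^2\A Y .
\end{equation}
By Lemma~\ref{lem:raabe}, its solution is $Y(x)=\sum_{n\ge0}c^n\hat f(B^nx)$.
Therefore
\begin{equation}\label{eq:S}
\Ser_{\psi,c}=cq^2\A Y+\frac{c\bar f}{1-c},
\end{equation}
and both \eqref{eq:Y} and \eqref{eq:S} have gain $cq^2$.
Using one such unknown for each series, define
\[
F=\Ser_{\mathrm{id},c}-c-\Ser_{\phi,c^2}-m\,\Ser_{\phi,c^3},\qquad
T=|F|+\Ser_{\bot,c}-\tfrac14\Ser_{\chi,c},
\]
and add the equation
\[
V_1=\min(0,T)+\tfrac\mu2\A V_1 .
\]
Choose $c\le1/(2d^*+1)$ so small that the system has gain at most $\mu$.
Then $V_1=\sum_{n\ge0}(\mu/2)^n\A^n\min(0,T)$.

Let $(d_n)$ be the $2$-trace of the rule.
We have $F(y)=\sum_{n\ge1}c^nF_n$, where
\[
F_n=f_{\mathrm{id}}(B^ny)-[n=1]-f_\phi(B^{n/2}y)-m\,f_\phi(B^{n/3}y)
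\]
and terms with a non-integer exponent are omitted.
Note that $|F_n|\le d^*$.

Suppose that the rule does not halt.
We claim that $T(y)\ge0$ for every real $y$, so that $V_1\equiv0$.
If $B^ny\in Z_{d_n}$ for all $n\ge1$, then $\Ser_{\chi,c}(y)=0$ and the claim holds.
Otherwise let $n$ be the least index where this fails.
Then $\frac14\Ser_{\chi,c}(y)\le c^n/(4(1-c))\le c^n/2$.
If $B^ny$ lies in no zone, then $\Ser_{\bot,c}(y)\ge c^n$.
If it lies in a zone other than $Z_{d_n}$, then \eqref{eq:trace} gives $F_j=0$ for $j<n$ and $|F_n|\ge1$, so
\[
|F(y)|\ge c^n\Big(1-\frac{d^*c}{1-c}\Big)\ge\frac{c^n}2 .
\]
In both cases $T(y)\ge0$.

Suppose that the rule halts.
At $y=\code d$, equations \eqref{eq:trace} and \eqref{eq:core} give $F=\Ser_{\bot,c}=0<\Ser_{\chi,c}$.
So the periodic function $T$ is negative on an open interval.
The operator $\A^n$ averages over the points
\[
\delta^nx+q^{-n}\sum_{i=1}^nj_i\,b^{n-i}q^{i-1},\qquad 0\le j_i<q .
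\]
The integer sum, taken modulo $q^n$, determines $j_1,j_2,\ldots,j_n$ in turn.
Modulo $1$, these points therefore form a full coset of $q^{-n}\mathbb Z$, which meets the interval when $n$ is large.
Hence $V_1(x)<0$ for every $x\in I$.
\end{proof}

\subsection{Numerator One}

Here the computation is stored in the digits of the solution itself.
The system reads the $n$th digit of its own solution and writes the result at positions $Kn$ and $(K+1)n$.

\begin{proof}[Proof of Proposition~\ref{prop:universal} for $b=1$]
Now $\delta=1/B$.
We use a rational $\eta>0$, an integer $K\ge3$ and an unknown $\Theta$.
For each of the three pairs
\[
(\psi,c)\in\big\{(\phi,B^{-K}),\ (\phi,B^{-K-1}),\ (\chi,B^{-K})\big\},
\]
let $f=f_\psi$ and introduce two unknowns with
\[
Y(x)=\eta\,\hat f\big(x+\Theta(\delta x)\big)+cq^2\A Y(x),\qquad Y^*(x)=\eta\,\A Y(x).
\]
Here $\hat f$ stands for an expression that agrees with $\hat f$ on $[-R,R+1]$.
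Abbreviate
\[
E_{\psi,c}=cq^2\eta^{-2}\,Y^*(\delta x)+\frac{c\bar f}{1-c},
\]
and complete the system with
\[
\Theta(x)=\frac\sigma B\Big(B^{-1}+E_{\phi,B^{-K}}+m\,E_{\phi,B^{-K-1}}\Big),\qquad V_1(x)=-E_{\chi,B^{-K}} .
\]
The gains are $O(\eta+B^{-K}\eta^{-2})$, with constants independent of $\eta\le1$ and $K$.
Choosing first $\eta$ small and then $K$ large makes them at most $\mu$.

Let $(d_n)$ be the $K$-trace and let $\theta=\code d$.
We check that there is a solution with $\Theta\equiv\theta$.
For this $\Theta$, Lemma~\ref{lem:raabe} gives $Y(x)=\eta\sum_{n\ge0}c^n\hat f(x+B^n\theta)$, and hence
\[
E_{\psi,c}=\sum_{n\ge1}c^nf_\psi\Big(\frac xB+B^n\theta\Big)=\sum_{n\ge1}c^n\psi(d_n).
\]
The second equality holds because \eqref{eq:core} and $|x|\le R$ put $x/B+B^n\theta$ in $Z_{d_n}$.
By \eqref{eq:trace}, the right-hand side of the equation for $\Theta$ is then
\[
\frac\sigma B\Big(B^{-1}+\sum_{n\ge1}\phi(d_n)B^{-Kn}+m\sum_{n\ge1}\phi(d_n)B^{-(K+1)n}\Big)=\frac\sigma B\sum_{n\ge1}d_nB^{-n}=\theta .
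\]
We have thus found the unique solution.
In it, $V_1$ is the constant $-\sum_{n\ge1}B^{-Kn}\chi(d_n)$, which is negative if the rule halts and $0$ otherwise.
\end{proof}

\section{One-Player Games}

In the proof of Theorem~\ref{thm:main}, the second player served only to subtract one maximizing system from another.

\begin{theorem}\label{thm:compare}
Fix distinct rationals $\gamma,\gamma'\in[0,1)$ and a rational $\lambda\in(0,1)$.
Given two states $s,s'$ of a one-player stochastic arena over $\{\gamma,\gamma'\}$, it is $\Pi^0_1$-complete to decide whether $\Val(D_\lambda P_g,s)\ge\Val(D_\lambda P_g,s')$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:universal} with $\mu=(\lambda/4)^k$, then Lemma~\ref{lem:split}, and then part~1 of Proposition~\ref{prop:arena}.
We obtain two states with values $\kappa'V_1^+(0)$ and $\kappa'V_1^-(0)$.
Their difference $\kappa'V_1(0)$ is nonnegative exactly if the rule does not halt.
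The upper bound is Proposition~\ref{prop:upper}.
\end{proof}

A rational threshold is harder to reach.
We must know the value exactly when the rule does not halt, without running the rule.
We achieve this when digits can be written in the same base in which they are read.

\begin{definition}
The pair $\Gamma$ is \emph{matched} if there are coprime integers $q>b\ge2$ such that $1/b$ and $b/q$ are both products of elements of $\Gamma$.
\end{definition}

The pair $\{1/2,2/3\}$ is matched.
So is every pair $\gamma=2^i/3^j$, $\gamma'=3^k/2^l$ in $(0,1)$ with $i,j,k,l\ge1$.
Indeed $\gamma^k\gamma'^{\,j}=2^{-n}$ for some $n\ge1$, and we can take $b=2^{in}$ and $q=3^{jn}$.
Since $\log2/\log3$ is irrational, matched pairs are dense in $(0,1)^2$.

\begin{theorem}\label{thm:mdp}
Fix a matched pair $\Gamma$ and a rational $\lambda\in(0,1)$.
The value problem for $D_\lambda P_g$ is $\Pi^0_1$-complete on stochastic arenas over $\Gamma$ in which only Min has choices.
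Equivalently, when only Max has choices, deciding $\Val(D_\lambda P_g,s)\le t$ is $\Pi^0_1$-complete.
\end{theorem}
\begin{proof}
Chance will write a random finite word, which is then checked against the rule.
Each bit is split into three signs.
This will make the expected discrepancy independent of what the rule computes.

\emph{Tiles.}
Let $L=6\log_2m$.
Cut a vector $u\in\{\pm1\}^L$ into consecutive triples.
Let $\num(u)\in\{0,\ldots,m^2-1\}$ be the number whose bits, from the lowest up, indicate which triples have product $-1$.
A \emph{tile} is a pair $(u,v)$ of such vectors with
\[
\num(v)=(1+m)\,\phi(\num(u)).
\]
Thus each half of $v$ codes $\phi(\num(u))$.
Number the tiles $1,\ldots,d^*$, and let the digit $0$ stand for $u=v=0$.
The coordinates $u_i$ and $v_i$ are then functions of a digit.
In this proof, $\chi$ is the indicator of the tiles with $\phi(\num(u))=m-1$.

Replace $b$ and $q$ by $b^j$ and $q^j$, with $j$ so large that $B=b\ge\sigma(d^*+1)$, and use the notation of Section~\ref{sec:digits}.
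Besides $\A$ we now have the expression
\[
\W V(x)=\frac1{d^*}\sum_{d=1}^{d^*}V\Big(\frac xB+\frac{\sigma d}{B^2}\Big),
\]
which prepends a random tile to a code.
A \emph{word of length $N$} is a sequence $e$ of $N$ tiles followed by zeros.
The number $\W^NV(0)$ is the expectation of $V(\code e)$ over a uniformly random word of length $N$.

\emph{Wires.}
Write $(u_n,v_n)$ for the pair with number $e_n$, and call it \emph{cell} $n$.
For $n\ge1$ and $1\le i\le L$, the integer $t=nL+i$ is a \emph{wire} of cell $n$.
Its \emph{source} $n'$ is $n/2$ if $i\le L/2$, and $n/3$ otherwise.
The wire is \emph{free} if $n'$ is not an integer.
Let $\omega_{L+1}=-1$, let $\omega_t=1$ for all other free wires, and let $\omega_t=0$ for the remaining wires.
Put
\[
F_t=u_{n,i}-\omega_t\ \text{ if $t$ is free},\qquad F_t=u_{n,i}-v_{n',i}\ \text{ otherwise.}
\]
Let $(d_n)$ be the $2$-trace.
If $n\le N$ and $F_t=0$ on all wires of cells $1,\ldots,n$, then \eqref{eq:trace} gives $\num(u_j)=d_j$ for $j\le n$.

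For a rational $0<c\le1/10$, define
\[
F=\sum_{i=1}^Lc^i\,\Ser_{u_i,c^L}-\sum_{i\le L/2}c^i\,\Ser_{v_i,c^{2L}}-\sum_{i>L/2}c^i\,\Ser_{v_i,c^{3L}}-\sum_t\omega_tc^t,
\qquad J=\tfrac14c^L\,\Ser_{\chi,c^L}.
\]
The constant term is rational because $\omega$ is eventually periodic.
By \eqref{eq:core}, $F(\code e)=\sum_tc^tF_t$.

In a word of length $N$, the first wire $t^*=(N+1)L+1$ of cell $N+1$ has $F_{t^*}=\pm1$, since it is free or has its source in the word.
So there is a first wire $\tau\le t^*$ with $F_\tau\neq0$.
All $F_t$ are integers with $|F_t|\le2$, and $2c/(1-c)\le2/9$.
Therefore
\begin{equation}\label{eq:lead}
\sgn F(\code e)=\sgn F_\tau,\qquad |F(\code e)|\ge c^\tau/2 .
\end{equation}

Suppose that the rule does not halt, and let $\tau$ belong to cell $n$.
Then $\chi(e_j)=0$ for $j<n$, so $J(\code e)\le c^{(n+1)L}/2\le c^\tau/2$.
Thus $J\le|F|$ at the code of every word.

Suppose instead that $\phi(d_N)=m-1$.
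Choosing cells in order, we can build a word of length $N$ with $\tau=t^*$.
At its code,
\[
|F|\le\tfrac29c^{(N+1)L}<\tfrac14c^{(N+1)L}\le J .
\]

\emph{A maximizing system.}
Let $h$ be the piecewise affine interpolant of $x^2$ on the grid.
Choose a rational $C$ such that $Ch+\hat f$ and $Ch-\hat f$ are convex for every wave $f$ used in $F$ and $J$.
For each of the $2L+1$ series $\Ser_{\psi,c'}$ in $F$ and $J$, introduce two unknowns with
\[
Y^\pm=\tfrac12\big(Ch\pm\hat f_\psi\big)+c'q^2\A Y^\pm .
\]
On $I$, these right-hand sides are maxima of positive forms.
The difference $Y^+-Y^-$ solves \eqref{eq:Y} with $c'$ in place of $c$.
By \eqref{eq:S}, the series is therefore $c'q^2\A(Y^+-Y^-)$ plus a constant.
Summing over the $2L+1$ series, let
\begin{equation}\label{eq:H}
H=\sum_{(\psi,c')}c'q^2\A(Y^++Y^-)=C\sum_{(\psi,c')}\sum_{n\ge1}(c'q^2)^n\A^nh .
\end{equation}
Each series has a coefficient of absolute value at most $1$ in $F$ or $J$.
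So $H+F$, $H-F$ and $H+J$ are positive forms, and the equation
\[
V_1=\max(H+F,\;H-F,\;H+J)+c\,\W V_1
\]
completes a maximizing Bellman system.
Its depth does not depend on $c$, and its mass tends to $0$ with $c$.
Fix $c$ so small that Proposition~\ref{prop:arena} applies.

We have $V_1(0)=\sum_{N\ge0}c^N\,\W^N\big[H+\max(|F|,J)\big](0)$.
Compare it with
\[
\xi=\sum_{N\ge0}c^N\,\W^N\big[H+|F|\big](0).
\]
By the preceding step, $V_1(0)=\xi$ if the rule does not halt, and $V_1(0)>\xi$ if it halts.
Lemma~\ref{lem:rational} below shows that $\xi$ is a computable rational.
Part~1 of Proposition~\ref{prop:arena} thus gives a one-player arena of Max and a state whose value is at most $\kappa'\xi$ exactly if the rule does not halt.
Negating the weights and handing the choices to Min gives the other statement.
The upper bounds follow from Proposition~\ref{prop:upper}.
\end{proof}

\begin{lemma}\label{lem:rational}
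The number $\xi$ is rational and can be computed from the rule.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rational}.
\end{proof}

\section{Conclusion}

With one rate, past-discounting merely rescales the discounted and mean payoffs~\cite{DT}.
With any two rational rates, the values of turn-based stochastic games can still be approximated, but they can no longer be compared exactly with a threshold.
In particular, no computable reduction of the value problem to finite discounted or mean-payoff games exists, however large the new arena may be.

Varying past-discount factors were studied on finite paths by Alur et al.~\cite{Alur}.
The closest lower bound we know is due to Alur, Kannan, Tian and Yuan~\cite{AKTY}, who proved NP-completeness of a shortest-path problem that combines past and future discounting.
Boker and Hefetz~\cite{BH} showed that multiple future-discount factors make containment of nondeterministic discounted-sum automata undecidable, while noting that the corresponding games remain decidable.
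For Markov decision processes, undecidability is classical under partial observation~\cite{MHC}.
Under full observation, Piribauer and Baier~\cite{PB} proved that a range of problems are at least as hard as the Positivity problem.
They remarked that they knew of no natural undecidable problem with a single weight function and a single objective.
Theorem~\ref{thm:mdp} has one weight function and one expected payoff, together with a two-valued label on the states.

Several of our tools are classical.
Besides Raabe's formula, we used the simulation of Turing machines by two-neighbor cellular automata and the decomposition of a piecewise affine function as a difference of convex ones.
The series $\Ser_{\psi,c}$ are of Takagi type.
The telescoping in Proposition~\ref{prop:arena} is the usual potential argument, as in reward shaping~\cite{NHR}.
Splitting a bit into three signs is parity secret sharing, as used in private circuits~\cite{ISW}.

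Our constructions depend on chance moves, and we leave deterministic turn-based arenas open.
For one player, we also leave open the mean payoff, and the discounted value problem for pairs that are not matched.

\appendix

\section{Proof of Lemma~\ref{lem:rational}}\label{app:rational}

We treat the contributions of $|F|$ and $H$ separately.

\paragraph{The contribution of $|F|$.}
Take a uniformly random word of length $N$.
Every $u\in\{\pm1\}^L$ occurs in the same number of tiles.
For $n\le N$, the sign $u_{n,i}$ is therefore uniform, and independent of the earlier cells and of the other coordinates of $u_n$.
It follows that
\[
\Pr[\tau=t]=2^{L-t}\quad(L<t<t^*),\qquad \Pr[\tau=t^*]=2^{-NL}.
\]
By \eqref{eq:lead},
\[
\E\,|F(\code e)|=\sum_{t\le t^*}\ \sum_{t'\ge t}c^{t'}\,\E\big([\tau=t]\,\sgn(F_t)\,F_{t'}\big).
\]
There are three kinds of terms.

If $t'=t$, the expectation is $2\Pr[\tau=t]$ for $t<t^*$, and $\Pr[\tau=t]$ for $t=t^*$.

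Suppose that $t'>t$ and that one of the two wires, say $t_1$, is not free.
Its triple contains a wire $t_2\notin\{t,t'\}$, with the same cell $n$ and the same source $n'$.
Negate the two corresponding coordinates in both $u_n$ and $v_{n'}$.
This preserves the product of every triple, so it is an involution on the words of length $N$.
Each coordinate of a cell occurs in only one wire.
The involution therefore negates $F_{t_1}$ and $F_{t_2}$, and fixes all other discrepancies as well as $\tau$.
It changes the sign of the integrand, and the expectation is $0$.

Suppose that $t'>t$ and that both wires are free.
On the event $\tau=t$ we have $\sgn F_t=-\omega_t$.
The $u$-coordinate of wire $t'$ is either $0$ or a uniform sign independent of this event.
So the expectation is $\omega_t\omega_{t'}\Pr[\tau=t]$.

Altogether,
\[
\W^N|F|\,(0)=\sum_{t=L+1}^{t^*}\Pr[\tau=t]\Big(\big(2-[t=t^*]\big)c^t+\omega_t\sum_{t'>t}\omega_{t'}c^{t'}\Big).
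\]
The sequence $\omega$ has period $6L$ from $t=L+2$ on.
Multiply by $c^N$, and sum first over $t'$, then over $N$, and then over $t$, splitting $t'$ and $t$ into residue classes modulo $6L$.
Each summation consists of finitely many geometric series with known rational ratios.
The result is a computable rational.

\paragraph{The contribution of $H$.}
By \eqref{eq:H}, it suffices to compute
\[
\sum_{N\ge0}\sum_{n\ge1}c^N\zeta^n\,\W^N\A^nh(0)
\]
for a rational $\zeta\in(0,1)$.
The function $h(x)-x^2$ is continuous and $1$-periodic, has a rational mean, and has second derivative $-2$ off the grid.
So $h=h_0+h_1$, where $h_0$ is a rational quadratic polynomial and $h_1$ satisfies the hypotheses of Lemma~\ref{lem:raabe}.
Hence
\[
\A^nh=\A^nh_0+q^{-2n}h_1(B^n\,\cdot\,).
\]

The operators $\A$ and $\W$ act by rational matrices on the polynomials of degree at most two, and they do not increase the supremum norm on $I$.
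The first summand therefore contributes the computable rational
\[
\big[(\mathrm{Id}-c\W)^{-1}\,\zeta\A\,(\mathrm{Id}-\zeta\A)^{-1}h_0\big](0).
\]

For the second summand, periodicity gives $\W[h_1(B^n\,\cdot\,)]=h_1(B^{n-1}\,\cdot\,)$ for $n\ge2$.
With $h_2=h_1(B\,\cdot\,)$, we obtain
\[
\W^N[h_1(B^n\,\cdot\,)](0)=\W^{\max(0,\,N-n+1)}h_2(0).
\]
The second summand thus contributes
\[
\sum_{n\ge1}(\zeta q^{-2})^n\Big(\frac{1-c^{n-1}}{1-c}\,h_2(0)+c^{n-1}\big[(\mathrm{Id}-c\W)^{-1}h_2\big](0)\Big).
\]
Consider the continuous functions on $[0,1]$ that are polynomials of degree at most two between consecutive multiples of $1/(B(q-1))$.
They form a finite-dimensional space that contains $h_2$.
Each map $x\mapsto x/B+\sigma d/B^2$ sends $[0,1]$ into itself, and the preimage of a multiple of $1/(B(q-1))$ is again such a multiple.
So $\W$ preserves this space and acts on it by a rational matrix.
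Hence $[(\mathrm{Id}-c\W)^{-1}h_2](0)$ is a computable rational, and the remaining sum over $n$ consists of geometric series.
\qed

\end{document}
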